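# COMPACTNESS ALONG CURVES AND VARIATIONAL-LIKE INEQUALITIES WITH RELAXED η-α PSEUDOMONOTONE MAPPINGS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theorems for relaxed η-α pseudomonotone and demipseudomonotone mappings usually assume that α is completely continuous or weakly lower semicontinuous. We ask which α guarantee solvability on all bounded closed convex subsets of a reflexive Banach space. We consider nonpositive α that are homogeneous of degree $p>1$, uniformly continuous on bounded sets and *regular*. Regularity is a first-order condition that holds, for instance, if α is completely continuous or $|\alpha|^{1/p}$ is Lipschitz. Call α *compact along curves* if every bounded continuous curve γ admits $s_n\to\infty$ and $w$ with $\gamma(s_n)\rightharpoonup w$ and $\alpha(w-\gamma(s_n))\to0$. Using a KKM theorem for sets that need not be weakly closed, we show that this property can replace complete continuity for vector variational-like inequalities. If also $\alpha\le -q^p$ for some continuous norm $q$, we obtain exact criteria. All scalar demipseudomonotone problems are solvable if and only if α is compact along curves. All continuous scalar pseudomonotone problems are solvable if and only if α is compact along curves or $p>2$. In $\ell_2$, the term $-(\lambda\|z\|_\infty^2-\|z\|_2^2)_+$ is weakly lower semicontinuous only for $\lambda\le1$, but is compact along curves exactly for $\lambda\le2$.

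*Mathematics subject classification:* 49J40, 47H05, 47H10, 47J20.

*Key words and phrases:* Vector variational-like inequality; relaxed pseudomonotone mapping; demipseudomonotone mapping; compactness along curves; KKM mapping.

## 1. Introduction and Preliminaries

Hartman and Stampacchia [14] solved monotone variational inequalities on bounded closed convex subsets of reflexive Banach spaces. Giannessi [13] formulated the vector version of the problem, and Chen and Yang [6] carried it over to ordered spaces of infinite dimension. Continuity alone does not give a solution on a noncompact set, so a recurring question is how much monotonicity can be given up.

There are two standard ways to weaken it. The first allows an error term $\alpha(x-y)$ in the monotonicity inequality. This idea goes back to Dubinskii's operators with semibounded variation (see [16] for history and recent results). It includes the relaxed η-α monotone mappings of Fang and Huang [12], the pseudomonotone version of Bai, Zhou and Ni [3], and the quasimonotone versions in [2, 7]. The second way writes the operator as $A(u,u)$, with monotonicity in one variable and complete continuity in the other, as in Chen [8]. Wu and Huang [19] treated both for vector variational-like inequalities. They assumed α to be homogeneous of degree $p>1$ and completely continuous, and in the second case also convex. The scalar results in [3, 12] assume weak lower semicontinuity. These hypotheses make the sets in the KKM argument weakly closed. To our knowledge, it has not been determined what solvability itself requires of α.

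We answer this question for the regular definite relaxation terms of Definition 1.1. The answer is a compactness condition tested on continuous curves instead of sequences. Section 2 proves that it suffices for vector variational-like inequalities. Section 3 proves that it is necessary in the demipseudomonotone case for every $p>1$, and in the continuous scalar pseudomonotone case precisely when $p\le2$. Section 4 shows that it is strictly weaker than weak lower semicontinuity, and that it covers problems whose solution sets are not weakly closed.

Several ideas are borrowed. The existence proof rests on Browder's continuation theorem [5]. The counterexamples push a solution to infinity along a ray, as in the fixed-point-free maps of Kakutani [15] and Klee [17]. The argument for $p>2$ is an Euler polygon argument in the spirit of Nagumo [18]; its smooth counterpart is the criterion of Crouzeix and Ferland [10]. Lemma 4.1 is an infinitary form of the fact that boundedly many particles have bounded range in the East model [9].

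Throughout, $X$ is a real reflexive Banach space and $K\subset X$ is nonempty, bounded, closed and convex. The Banach space $Y\ne\{0\}$ is ordered by a pointed closed convex cone $P$, and $\mathbf e\in\operatorname{int}P$ is fixed. We write $a\le b$, $a<b$ and $a\not<b$ for $b-a\in P$, $b-a\in\operatorname{int}P$ and $b-a\notin\operatorname{int}P$, respectively. The relation $a\not<b$ is preserved under limits and under increasing $a$.

The space of bounded linear operators from $X$ to $Y$ is $L(X,Y)$. A mapping is *completely continuous* if it takes weakly convergent sequences to norm convergent ones. A *curve* is a norm continuous mapping $[0,\infty)\to X$, and $t_+=\max\{t,0\}$.

**DEFINITION 1.1.** A *relaxation term* of degree $p>1$ is a function $\alpha:X\to(-\infty,0]$ that is uniformly continuous on bounded sets and satisfies $\alpha(tz)=t^p\alpha(z)$ for $t>0$. Put
$$\alpha_0(h)=\inf\Big\{\liminf_n\alpha(z_n+h):\ \|z_n\|\le1,\ z_n\rightharpoonup0,\ \alpha(z_n)\to0\Big\}.$$
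We call α *regular* if $\alpha_0(th)=o(t)$ as $t\downarrow0$ for each $h\in X$. We call α *definite* if $\alpha\le-q^p$ for some continuous, not necessarily equivalent, norm $q$ on $X$.

Some special cases:

(1) If α is completely continuous, then $\alpha_0=\alpha$, so α is regular.

(2) If $|\alpha|^{1/p}$ is $L$-Lipschitz, then $\alpha_0(h)\ge-(L\|h\|)^p$, so α is regular.

(3) A sum of regular terms of the same degree is regular. A separable $X$ carries a completely continuous norm $q$, and then $\alpha-\varepsilon q^p$ is definite for every $\varepsilon>0$.

**DEFINITION 1.2.** A relaxation term α is *compact along curves* if for every bounded curve γ there exist $s_n\to\infty$ and $w\in X$ such that
$$\gamma(s_n)\rightharpoonup w,\qquad \alpha(w-\gamma(s_n))\to0. \tag{1.1}$$

This holds whenever α is weakly sequentially lower semicontinuous at $0$. It is unaffected by adding a completely continuous relaxation term of the same degree.

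**DEFINITION 1.3.** Let $\eta:K\times K\to X$. A mapping $T:K\to L(X,Y)$ is *weakly relaxed η-α pseudomonotone* if
$$\langle Ty,\eta(x,y)\rangle\not<0\ \Longrightarrow\ \langle Tx,\eta(x,y)\rangle\not<\alpha(x-y)\mathbf e,\qquad x,y\in K. \tag{1.2}$$
It is *η-hemicontinuous* if $t\mapsto\langle T(x+t(y-x)),\eta(y,x)\rangle$ is continuous at $0^+$ for all $x,y\in K$.

When $Y=\mathbb R$, $P=[0,\infty)$, $\mathbf e=1$ and $\eta(x,y)=x-y$, condition (1.2) reads
$$\langle Ty,x-y\rangle\ge0\ \Longrightarrow\ \langle Tx,x-y\rangle\ge\alpha(x-y),$$
and we say that $T$ is *relaxed α pseudomonotone*.

**DEFINITION 1.4.** A mapping $G:K\to2^K$ is a *KKM mapping* if $\operatorname{co}E\subset\bigcup_{v\in E}G(v)$ for every finite $E\subset K$.

**LEMMA 1.1.** ([5]) *Let $Q$ be a nonempty finite-dimensional compact convex set and let $H:[a,b]\times Q\to Q$ be continuous. Then $\{(s,u):H(s,u)=u\}$ has a connected subset meeting both $\{a\}\times Q$ and $\{b\}\times Q$.*

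**LEMMA 1.2.** ([1]) *Let $T:K\to X^*$ be continuous and quasimonotone, that is, $\langle Tx,v-x\rangle>0$ implies $\langle Tv,v-x\rangle\ge0$. Then some $u\in K$ satisfies $\langle Tu,v-u\rangle\ge0$ for all $v\in K$.*

Every reflexive space has an equivalent norm that is Fréchet differentiable off the origin [11].

**LEMMA 1.3.** *Give $X$ such a norm, and let $d$ be the distance to a nonempty compact convex set. Then $d^2$ has a norm continuous derivative, $\|\nabla d^2\|\le2d$, and*
$$\langle\nabla d^2(x)-\nabla d^2(y),x-y\rangle\ge2(d(x)-d(y))^2 .$$

*Proof.* Let $c$ be a nearest point to $x$. The convex function $d^2$ is majorized by $\|\cdot-c\|^2$, with equality at $x$, so it is Fréchet differentiable at $x$. A Fréchet differentiable convex function has a norm continuous derivative.

Moreover, $\nabla d^2(x)=2d(x)x^*$ with $x^*\in\partial d(x)$. This gives the norm bound and
$$\langle\nabla d^2(x),x-y\rangle\ge2d(x)(d(x)-d(y)).$$
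Add the same inequality with $x$ and $y$ exchanged. □

## 2. Vector Variational-Like Inequalities with Relaxation Terms Compact along Curves

Given $A:K\times K\to L(X,Y)$, this section treats the problem of finding $u\in K$ such that
$$\langle A(u,u),\eta(v,u)\rangle\not<0,\qquad\forall v\in K. \tag{2.1}$$
The case $A(u,v)=Tv$ is included. We first show that the KKM property produces a whole curve of approximate common points.

**LEMMA 2.1.** *Let $(v_j)_{j\ge1}$ be a bounded sequence in $X$. Let $G_j\subset X$ satisfy $\operatorname{co}\{v_j:j\in I\}\subset\bigcup_{j\in I}G_j$ for every finite $I$. Then there is a curve γ in $Q=\operatorname{co}\{v_j:j\ge1\}$ such that $\operatorname{dist}(\gamma(s),G_j)\to0$ as $s\to\infty$ for every $j$.*

*Proof.* Let $D=\operatorname{diam}Q$. For $s\ge1$ and $u\in Q$, put
$$\omega_j=(s-j)_+^2\big(\operatorname{dist}(u,G_j)-1/s\big)_+,\qquad \omega=\sum_j\omega_j,\qquad H(s,u)=\frac{v_1+\sum_j\omega_jv_j}{1+\omega}.$$
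Then $H$ is continuous, $H(1,\cdot)=v_1$, and $H$ maps $[1,n]\times Q$ into $\operatorname{co}\{v_1,\dots,v_n\}$. Let $\Sigma=\{(s,u):H(s,u)=u\}$.

Suppose that $(s,u)\in\Sigma$ and $\omega>0$. The point $u'=\sum_j\omega_jv_j/\omega$ belongs to some $G_j$ with $\omega_j>0$. Hence
$$1/s<\operatorname{dist}(u,G_j)\le\|u-u'\|\le D/(1+\omega).$$
Thus $\omega\le Ds$ everywhere on Σ, which gives
$$\operatorname{dist}(u,G_j)\le\frac1s+\frac{Ds}{(s-j)^2},\qquad (s,u)\in\Sigma,\ s>j. \tag{2.2}$$

By Lemma 1.1, $s$ is unbounded on the component $\Sigma_0$ of Σ containing $(1,v_1)$. For each $n$, cover the compact set $\Sigma\cap([n,n+1]\times Q)$ by finitely many open balls of radius $1/n$ centered in it. Form a graph from the balls that meet $\Sigma_0$, joining two balls when they intersect. This graph is infinite, connected and locally finite. By König's lemma it contains an infinite simple path.

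The centers $(s_k,u_k)$ along this path satisfy $s_k\to\infty$ and $\|u_{k+1}-u_k\|\to0$. By (2.2), the polygonal curve through the points $u_k$ has the required property. □

For $E\subset K$, define
$$\operatorname{cl}_\alpha E=\{w\in K:\text{ there exist }u_n\in E\text{ with }u_n\rightharpoonup w,\ \alpha(w-u_n)\to0\}.$$
This set contains $E$ and is norm closed. Indeed, let $w_k\in\operatorname{cl}_\alpha E$ and $w_k\to w$. The defining sequences lie in a separable subspace, where the weak topology is metrizable on bounded sets. A diagonal choice gives $u_k\in E$ with $u_k\rightharpoonup w$ and $\alpha(w_k-u_k)\to0$. Uniform continuity then yields $\alpha(w-u_k)\to0$.

**THEOREM 2.1.** *Let α be a relaxation term that is compact along curves, and let $G:K\to2^K$ be a KKM mapping. Then $\bigcap_{v\in K}\operatorname{cl}_\alpha G(v)\ne\emptyset$.*

*Proof.* Otherwise the $1$-Lipschitz function
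$$r(w)=\sup_{v\in K}\operatorname{dist}(w,\operatorname{cl}_\alpha G(v))$$
is positive on $K$. For each $w\in K$, choose $v(w)\in K$ for which this distance exceeds $r(w)/2$. Let $S\subset K$ be a nonempty countable set closed under midpoints and under $w\mapsto v(w)$. Its norm closure $\overline S$ is convex, hence weakly closed.

Apply Lemma 2.1 to the sets $G(v)$, $v\in S$, and then apply (1.1) to the resulting curve. By uniform continuity of α, the limit $w\in\overline S$ lies in $\operatorname{cl}_\alpha G(v)$ for every $v\in S$. Therefore
$$r(w')/2<\operatorname{dist}\big(w',\operatorname{cl}_\alpha G(v(w'))\big)\le\|w'-w\|,\qquad w'\in S.$$
Letting $w'\to w$ gives $r(w)=0$, a contradiction. □

**THEOREM 2.2.** *Let α be a regular relaxation term that is compact along curves. Assume that*

(i) *$\eta(u,u)=0$ and $x\mapsto\langle A(u,v),\eta(x,u)\rangle$ is convex with respect to $P$, for all $u,v\in K$;*

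(ii) *$A(u,\cdot)$ is η-hemicontinuous and weakly relaxed η-α pseudomonotone for every $u\in K$;*

(iii) *$u\mapsto\langle A(u,v),\eta(v,u)\rangle$ is completely continuous for every $v\in K$.*

*Then problem (2.1) has a solution.*

*Proof.* Put $G(v)=\{u\in K:\langle A(u,u),\eta(v,u)\rangle\not<0\}$. If a convex combination $u=\sum t_iv_i$ belonged to none of the sets $G(v_i)$, then (i) would give
$$0\le\sum t_i\langle A(u,u),\eta(v_i,u)\rangle<0.$$
So $G$ is a KKM mapping, and Theorem 2.1 provides $w\in\bigcap_v\operatorname{cl}_\alpha G(v)$.

Fix $y\in K$ and $R>\operatorname{diam}K$. For $0<t<1$, let $v_t=w+t(y-w)$. Choose $u_n\in G(v_t)$ with $u_n\rightharpoonup w$ and $\alpha(w-u_n)\to0$. After passing to a subsequence, $\alpha(v_t-u_n)$ converges to a number $a_t$. Homogeneity gives
$$R^p\alpha_0\big(t(y-w)/R\big)\le a_t\le0,$$
so $a_t=o(t)$ by regularity.

By (ii), $\langle A(u_n,v_t),\eta(v_t,u_n)\rangle\not<\alpha(v_t-u_n)\mathbf e$. Passing to the limit by (iii), we get
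$$\langle A(w,v_t),\eta(v_t,w)\rangle\not<a_t\mathbf e.$$
By (i), the left side is at most $t\langle A(w,v_t),\eta(y,w)\rangle$. Hence
$$\langle A(w,v_t),\eta(y,w)\rangle\not<(a_t/t)\mathbf e .$$
Letting $t\downarrow0$ and using η-hemicontinuity, we obtain $\langle A(w,w),\eta(y,w)\rangle\not<0$. □

**REMARK 2.1.** Theorem 2.2 contains Theorems 2.1 and 3.1 of [19]. There the conclusion of (1.2) is $\langle Tx,\eta(x,y)\rangle\ge\tilde\alpha(x-y)$, with $\tilde\alpha:X\to Y$ completely continuous. This implies (1.2) for $\alpha=-\kappa\|\tilde\alpha\|$ with κ large. In Theorem 2.1 of [19], condition (iii) is assumed. In Theorem 3.1 of [19], it follows from the hypotheses and the uniform boundedness principle. The convexity of $\tilde\alpha$ assumed in that theorem is not needed.

## 3. Variational Inequalities with Relaxed α Pseudomonotone and Demipseudomonotone Mappings: Exact Criteria

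We now take $Y=\mathbb R$ and $\eta(x,y)=x-y$, so that (2.1) becomes
$$\langle A(u,u),v-u\rangle\ge0,\qquad\forall v\in K. \tag{3.1}$$

**DEFINITION 3.1.** A relaxation term α is *demi-admissible* if (3.1) has a solution for every nonempty bounded closed convex $K\subset X$ and every $A:K\times K\to X^*$ such that

(i) each $A(u,\cdot)$ is continuous and relaxed α pseudomonotone;

(ii) each $A(\cdot,v)$ is completely continuous.

It is *admissible* if this holds for all such mappings of the form $A(u,v)=Tv$.

**LEMMA 3.1.** *Let $T_0:K\to X^*$ be continuous and let $-b$ be a relaxation term. Suppose that each point of $K$ has a relative neighborhood $U$ and constants $\delta,C>0$ such that*
$$\langle T_0x-T_0y,x-y\rangle\ge-Cb(x-y)\quad\text{whenever }x\in U,\ y\in K,\ b(x-y)<\delta .$$
*Then $gT_0$ is relaxed $(-b)$ pseudomonotone for some continuous $g:K\to(0,\infty)$.*

*Proof.* Shrink $U$ and enlarge $C$ so that $\|T_0x\|\operatorname{diam}K\le C\delta$ on $U$. For all $x\in U$ and $y\in K$, the inequality $\langle T_0y,x-y\rangle\ge0$ then implies $\langle T_0x,x-y\rangle\ge-Cb(x-y)$. Take a locally finite partition of unity $(\pi_i)$ subordinate to these neighborhoods, with corresponding constants $C_i$, and put $g=\sum_i\pi_i/C_i$. □

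**THEOREM 3.1.** *Let α be a relaxation term of degree $p$ that is not compact along curves, and let $q$ be a continuous norm on $X$. Then there exist a nonempty bounded closed convex set $K$ and a completely continuous seminorm $[\,\cdot\,]\le q$ with the following properties, where $\hat\alpha=\min\{\alpha,-[\,\cdot\,]^p\}$.*

(a) *There is a mapping $A:K\times K\to X^*$ for which (3.1) has no solution and every $A(u,\cdot)$ is relaxed $\hat\alpha$ pseudomonotone. It is continuous from the product of the weak and norm topologies to the norm topology.*

(b) *If $p\le2$, such a mapping can be chosen independent of $u$.*

*Proof.* Renorm $X$ as in Lemma 1.3. Let γ be a bounded curve for which (1.1) never holds. This property survives perturbations tending to zero in norm as $s\to\infty$. After approximation and reparametrization, we may therefore assume that γ is affine on each interval $[m-1,m]$. Let $K$ be its closed convex hull and let $R=\operatorname{diam}K$. For $m\ge1$, put
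$$d_m(x)=\operatorname{dist}\big(x,\gamma([m-1,m])\big),\qquad O_m=\{x\in K:d_m(x)\le3/m\}.$$
The sets $O_m$ are closed and convex. They form a locally finite family in the norm topology, since a norm convergent sequence $\gamma(s_n)$ with $s_n\to\infty$ would satisfy (1.1).

*Step 1: an operator without solutions.* Let $\chi(t)=\min\{1,t_+\}$, and define continuous mappings on $K$ by
$$\sigma(x)=\max_m\,(m+1)\chi(2-md_m(x)),\qquad \zeta_m(x)=\chi(3-md_m(x)),\qquad M=\sum_m2^{-m}\nabla d_m^2 .$$
For $x,y\in K$, write
$$\Delta_m=|d_m(x)-d_m(y)|,\qquad \mu_m=\max\{\zeta_m(x),\zeta_m(y)\}.$$
Lemma 1.3 gives
$$\langle Mx-My,x-y\rangle\ge\sum_m2^{1-m}\Delta_m^2. \tag{3.2}$$

The $q$-continuous functionals separate the points of $X$, so by reflexivity they are norm dense in $X^*$. Hence there is a curve $\xi:[0,\infty)\to X^*$ with $q$-continuous values, consisting of finitely many affine pieces on each bounded interval, such that
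$$R\,\|\xi(s)-M\gamma(s)\|<2^{1-m}m^{-2},\qquad s\in[m-1,m].$$
Set $T_0x=Mx-\xi(\sigma(x))$.

Given $x\in K$, choose $m$ with $\sigma(x)\in[m-1,m]$, and let $y=\gamma(\sigma(x))$. Then $d_m(y)=0$. Also $d_m(x)>1/m$, since otherwise $\sigma(x)\ge m+1$. By (3.2),
$$\langle T_0x,x-y\rangle=\langle Mx-My,x-y\rangle+\langle My-\xi(\sigma(x)),x-y\rangle>0. \tag{3.3}$$
Thus the variational inequality on $K$ has no solution for $T_0$, or for its product with any positive function.

*Step 2: the seminorm.* Since $K$ is separable, we can choose functionals $x_i^*$ with $|\langle x_i^*,\cdot\rangle|\le q$ that separate the points of $K$ and whose linear span contains all values of ξ. Put
$$Bz=\sum_{i\ge1}2^{-i}\langle x_i^*,z\rangle x_i^*,\qquad [z]=\langle Bz,z\rangle^{1/2}.$$
Then $B$ is compact, $[z]\le q(z)$ and $|\langle Bz,z'\rangle|\le[z][z']$. The metric $[x-y]$ induces the weak topology on $K$. There are constants $L_m\ge1$ with
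$$|\langle\xi(s)-\xi(s'),z\rangle|\le L_m|s-s'|\,[z],\qquad s,s'\in[0,m+1].$$

Suppose that $\sigma(x)>\sigma(y)$, and let $m$ attain the maximum defining $\sigma(x)$. Then $\mu_m=1$, $\sigma(x)\le m+1$ and $\sigma(x)-\sigma(y)\le m(m+1)\Delta_m$. With $c_m=2^m(L_mm(m+1))^2$, it follows that
$$|\langle\xi(\sigma(x))-\xi(\sigma(y)),x-y\rangle|\le2^{-m}\Delta_m^2+c_m\mu_m^2[x-y]^2.$$
By symmetry and (3.2), for all $x,y\in K$,
$$\langle T_0x-T_0y,x-y\rangle\ge\sum_m\big(2^{-m}\Delta_m^2-c_m\mu_m^2[x-y]^2\big). \tag{3.4}$$

*Step 3: localization and proof of (b).* Let $b=-\hat\alpha$. We claim that every $w\in K$ has a relative norm neighborhood $U$, a number $\delta>0$ and an integer $n$ such that
$$x\in U,\quad y\in K,\quad b(x-y)<\delta\ \Longrightarrow\ x,y\notin O_m\ \text{ for all }m>n. \tag{3.5}$$
It suffices to prove the assertion about $y$, since we may then take $y=x$.

If it fails, there are $x_k\to w$ and $y_k\in O_{m_k}$ with $m_k\to\infty$ and $b(x_k-y_k)\to0$. Then $[x_k-y_k]\to0$, so $y_k\rightharpoonup w$. Choose $s_k\to\infty$ with $\|y_k-\gamma(s_k)\|\to0$. By uniform continuity of α, the sequence $\gamma(s_k)$ satisfies (1.1). This contradiction proves (3.5).

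For the pairs in (3.5), we have $\mu_m=0$ for $m>n$, so (3.4) gives
$$\langle T_0x-T_0y,x-y\rangle\ge-\Big(\sum_{m\le n}c_m\Big)[x-y]^2 .$$
If $p\le2$, then $[z]^2\le C[z]^p\le Cb(z)$ on $K-K$ for some $C$. Lemma 3.1 and (3.3) now prove (b).

*Step 4: a correction that vanishes on the diagonal.* Let $p>1$ be arbitrary. Define $r_m>0$ by $4c_mm^2r_m^2=2^{-m}$, and put
$$S(u,x)=T_0x+\sum_m2c_m\zeta_m(x)^2B(x-u).$$
We claim that
$$\langle S(u,x)-S(u,y),x-y\rangle\ge0 \tag{3.6}$$
provided that, for every $m$,
$$x,y\notin O_m\qquad\text{or}\qquad\max\{[x-u],[y-u]\}<r_m. \tag{3.7}$$

In the first case $\mu_m=0$. The $m$th correction then vanishes, and the $m$th term of (3.4) is nonnegative. In the second case, assume by symmetry that $\zeta_m(x)=\mu_m$. Then
$$\begin{aligned}
&\langle\zeta_m(x)^2B(x-u)-\zeta_m(y)^2B(y-u),x-y\rangle\\
&\qquad=\mu_m^2[x-y]^2+(\zeta_m(x)^2-\zeta_m(y)^2)\langle B(y-u),x-y\rangle\\
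&\qquad\ge\mu_m^2[x-y]^2-2\mu_m m\Delta_m r_m[x-y]\\
&\qquad\ge\tfrac12\mu_m^2[x-y]^2-2m^2r_m^2\Delta_m^2 .
\end{aligned}$$
Multiplied by $2c_m$, the last expression is the negative of the $m$th term of (3.4). Summing over $m$ proves (3.6).

*Step 5: proof of (a).* Put
$$\rho_m(u,x)=\max\Big\{\min_{z\in O_m}[x-z],\ r_m-[x-u]\Big\}.$$
This function is nonnegative and weakly continuous, and $\rho_m(u,u)>0$. The inequality $[x-y]<\rho_m(u,x)$ implies (3.7) for this $m$. In turn, (3.7) implies $\rho_m(u,y)>0$, because $O_m$ is weakly closed.

Take a locally finite partition of unity $(\pi_i)$ subordinate to neighborhoods $U_i$ satisfying (3.5) with constants $\delta_i,n_i$. On $U_i$ we have $\sigma\le n_i+1$ and $\zeta_m=0$ for $m>n_i$. Hence $R\|S\|\le C_i$ on $K\times U_i$ for some $C_i>0$. Define
$$g_i=\min\{\delta_i,\rho_1^p,\dots,\rho_{n_i}^p\},\qquad g(u,x)=\sum_i\frac{\pi_i(x)g_i(u,x)}{C_i},\qquad A=gS .$$
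The mapping $A$ has the stated continuity. Also $g(u,x)>0$ whenever all $\rho_m(u,x)$ are positive. In particular, $A(u,u)$ is a positive multiple of $T_0u$, so (3.1) has no solution.

Finally, suppose that $\langle A(u,y),x-y\rangle\ge0$. If $g_i(u,x)\le b(x-y)$ for all $i$ with $\pi_i(x)>0$, then
$$|\langle A(u,x),x-y\rangle|\le\sum_i\pi_i(x)g_i(u,x)\le b(x-y).$$
Otherwise $b(x-y)<g_i(u,x)$ for some $i$ with $x\in U_i$. Then (3.7) holds for $m>n_i$ by (3.5), and for $m\le n_i$ because $[x-y]<\rho_m(u,x)$. Thus $g(u,y)>0$, and so $\langle S(u,y),x-y\rangle\ge0$. By (3.6), $\langle A(u,x),x-y\rangle\ge0$. In both cases $\langle A(u,x),x-y\rangle\ge\hat\alpha(x-y)$. □

The restriction $p\le2$ in (b) cannot be removed.

**THEOREM 3.2.** *Every relaxation term of degree $p>2$ is admissible.*

*Proof.* Let $T:K\to X^*$ be continuous and relaxed α pseudomonotone, and suppose that its variational inequality has no solution. We show that $T$ is quasimonotone, contradicting Lemma 1.2. Choose $C>0$ with $|\alpha|\le C$ on $K-K$.

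Let $x_0,v\in K$ satisfy $\langle Tx_0,v-x_0\rangle>0$, and let $I$ be the segment joining them. Since $I$ is compact and contains no solution, there are $y_1,\dots,y_l\in K$ and $c,\varepsilon>0$ such that
$$\min_j\langle Tx,y_j-x\rangle\le-c\qquad\text{if }x\in K,\ \operatorname{dist}(x,I)\le2\varepsilon. \tag{3.8}$$
Let $Q=\operatorname{co}\{x_0,v,y_1,\dots,y_l\}$. Take $w_0$ in the relative interior of $Q$, so close to $v$ that $\|w_0-v\|<\varepsilon$ and $\langle Tx_0,w_0-x_0\rangle\ge0$. Fix $L>0$, and put $\tau=L/n$ for an integer $n>L$.

Suppose that $x_k,w_k\in Q$ lie within $2\varepsilon$ of $I$ and satisfy $\langle Tx_k,w_k-x_k\rangle\ge0$. Then $x_{k+1}=x_k+\tau(w_k-x_k)$ also lies in $Q$ within $2\varepsilon$ of $I$. Relaxed pseudomonotonicity gives
$$\langle Tx_{k+1},w_k-x_{k+1}\rangle\ge-C\tau^{p-1}.$$
Choose $j$ attaining the minimum in (3.8) at $x_{k+1}$, and set
$$w_{k+1}=w_k-c^{-1}C\tau^{p-1}(y_j-x_{k+1}).$$
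Then $\langle Tx_{k+1},w_{k+1}-x_{k+1}\rangle\ge0$, and $w_{k+1}$ lies in the affine hull of $Q$.

The total displacement of $w_k$ in at most $n$ steps is $O(n^{2-p})$. For large $n$, the construction therefore continues for $n$ steps. As $n\to\infty$, its endpoints satisfy $w_n\to w_0$ and $x_n\to w_0+e^{-L}(x_0-w_0)$. Hence
$$\big\langle T\big(w_0+e^{-L}(x_0-w_0)\big),w_0-x_0\big\rangle\ge0 .$$
Letting $L\to\infty$ and then $w_0\to v$, we obtain $\langle Tv,v-x_0\rangle\ge0$. □

**THEOREM 3.3.** *Let α be a regular definite relaxation term of degree $p>1$ on a real reflexive Banach space. Then*

(a) *α is demi-admissible if and only if it is compact along curves;*

(b) *α is admissible if and only if it is compact along curves or $p>2$.*

*If α is regular but not necessarily definite, the same criteria characterize when $\alpha+\beta$ is demi-admissible, respectively admissible, for every completely continuous relaxation term β of degree $p$.*

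*Proof.* Sufficiency follows from Theorems 2.2 and 3.2, applied to α or to $\alpha+\beta$. For necessity in the definite case, apply Theorem 3.1 with a norm $q$ such that $\alpha\le-q^p$. Then $\hat\alpha=\alpha$. In the general case, take $q=\|\cdot\|$ and $\beta=-[\,\cdot\,]^p$, and use $\hat\alpha\ge\alpha+\beta$. □

For powers of norms, the criterion reduces to the hypothesis used in [19].

**COROLLARY 3.1.** *Let $q$ be a continuous norm on $X$ and let $p>1$. Then $-q^p$ is demi-admissible if and only if $q$ is completely continuous. It is admissible if and only if $q$ is completely continuous or $p>2$.*

*Proof.* By Theorem 3.3, it suffices to show that $-q^p$ is not compact along curves when $q$ is not completely continuous. In that case there are $z_n\rightharpoonup0$ with $q(z_n)=1$. Changing signs successively, we may assume that $q(z_n+z_{n+1})\ge1$. For $0\le t\le1$,
$$q((1-t)z_n+tz_{n+1})\ge\max\{|1-2t|,\ \tfrac12-|1-2t|\}\ge\tfrac14 .$$
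The polygonal curve through the $z_n$ tends weakly to $0$, so (1.1) fails for it. □

**EXAMPLE 3.1.** Regularity cannot be omitted from Theorems 2.2 and 3.3. On $\ell_2$, let $Bz=(2^{-i}z_i)$ and $[z]^2=\langle Bz,z\rangle$. The term $\alpha(z)=-[z]\,\|z\|$ is definite and compact along curves.

The Kakutani-type map $Fx=(1-\|x\|,x_1,x_2,\dots)$ is a $\sqrt2$-Lipschitz self-map of the unit ball without fixed points. Hence $Tx=B(x-Fx)/\sqrt2$ satisfies $\langle Tx-Ty,x-y\rangle\ge\alpha(x-y)$. Since $\langle Tx,Fx-x\rangle<0$ for every $x$, the term α is not admissible.

**REMARK 3.1.** Multiplication by $\mathbf e$ turns the mapping in Theorem 3.1(a) into a vector counterexample. Thus, for regular definite α, compactness along curves is necessary in Theorem 2.2 for every $Y$ and $P$. We do not classify nonregular or sign-changing terms. For nondefinite terms, necessity is proved only in the perturbed form stated in Theorem 3.3.

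## 4. Relaxation Terms That Are Not Weakly Lower Semicontinuous

Here $X=\ell_2$, with unit vectors $e_n$. For $2<r\le\infty$ and $\lambda>0$, consider
$$\alpha_{r,\lambda}(z)=-\big(\lambda\|z\|_r^2-\|z\|_2^2\big)_+ .$$
This term vanishes if $\lambda\le1$. If $\lambda>1$, then $\alpha_{r,\lambda}(e_n)=1-\lambda$, so it is not weakly lower semicontinuous at $0$.

A curve cannot move its largest coordinate to a new position without passing through a tie. To use this fact for curves that do not converge weakly, we need a combinatorial lemma. Below, $(m,N]$ and $(m,\infty)$ denote intervals of integers.

**DEFINITION 4.1.** A *run* in $(m,N]$ is a mapping $S$ from a compact real interval to the subsets of $(m,N]$ such that

(R1) $\{s:j\in S(s)\}$ is closed for every $j$;

(R2) if $m<j<N$ and $j\notin S(s)$ throughout a subinterval, then membership of $j+1$ in $S(s)$ is constant on that subinterval.

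A family $\mathcal F$ of finite subsets of $(m,\infty)$ is *$m$-passable* if it is closed under subsets and, for every $N>m$, some run in $(m,N]$ with values in $\mathcal F$ leads from $\emptyset$ to a set containing $N$.

A run remains a run when it is reversed, stopped early, or intersected with a smaller interval of integers.

**LEMMA 4.1.** *Every $m$-passable family contains an infinite strictly increasing chain.*

*Proof.* Suppose that $\mathcal F$ is $m$-passable and contains no such chain. Each $(m,N]$ has finitely many subsets, so the intersection of a chain of $m$-passable families is $m$-passable. By Zorn's lemma, $\mathcal F$ contains a minimal $m$-passable family $\mathcal G$. The subfamily
$$\mathcal G'=\{F:F\cup\{L\}\in\mathcal G\text{ for infinitely many }L\}$$
is closed under subsets and omits the maximal members of $\mathcal G$. By minimality, there is $N>m$ for which $\mathcal G'$ has no run of the required kind. Choose $m'>N$ so large that
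$$F\subset(m,N],\quad L>m',\quad F\cup\{L\}\in\mathcal G\ \Longrightarrow\ F\in\mathcal G'. \tag{4.1}$$

Consider a run in some $(m,N']$ that has values in $\mathcal G$ and starts at $\emptyset$. We claim that each of its nonempty values meets $(m,m']$. Otherwise some value has minimum $L>m'$. Stop at that value, intersect with $(m,L]$ and reverse time. This gives a run from $\{L\}$ to $\emptyset$.

By (R2), $L-1$ occurs in this run, and by (R1) there is a first such time τ. The same two rules show that $L$ is present at all times up to and including τ. The integer $N$ also occurs by time τ, since otherwise (R2) would successively exclude $N+1,\dots,L-1$. Stop when $N$ first occurs and intersect with $(m,N]$. By (4.1), the resulting run has values in $\mathcal G'$. This contradicts the choice of $N$ and proves the claim.

Intersecting runs with $(m',\infty)$ now shows that
$$\mathcal F_1=\{F\subset(m',\infty):F\cup\{j\}\in\mathcal G\text{ for some }j\in(m,m']\}$$
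is $m'$-passable. It is contained in $\mathcal F$, so the argument can be repeated. We obtain $m=m_0<m_1<\cdots$ such that, for every $k$, the family $\mathcal F$ contains a set $\{j_1,\dots,j_k\}$ with $j_i\in(m_{i-1},m_i]$. König's lemma yields an infinite increasing chain in $\mathcal F$, a contradiction. □

**LEMMA 4.2.** *For every bounded curve γ in $\ell_2$, there exist $s_n\to\infty$ and $w$ such that $z_n=w-\gamma(s_n)$ satisfies*
$$z_n\rightharpoonup0,\qquad\|z_n\|_\infty\le\|z_n\|_2/\sqrt2+o(1). \tag{4.2}$$

*Proof.* Suppose not, and put $h_M(s)=\max_{i>M}|\gamma_i(s)|$. For every $M$ there is $M'>M$ such that, for $s\ge M'$, this maximum is attained at no more than one index $i>M'$. Otherwise we could choose $s_n\to\infty$ at which it is attained at two indices tending to infinity, with $\gamma(s_n)\rightharpoonup w$. Then
$$\|z_n\|_\infty\le h_M(s_n)+o(1),\qquad \|z_n\|_2\ge\sqrt2\,h_M(s_n)-o(1),$$
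which gives (4.2).

Set $M_0=0$ and $M_j=(M_{j-1})'$, and define
$$S(s)=\{j\ge1:\ h_{M_{j-1}}(s)\text{ is attained in }(M_{j-1},M_j]\}.$$
Property (R1) follows from continuity. Suppose that $j\notin S(s)$ throughout an interval of times $s\ge M_j$. Then $h_{M_{j-1}}(s)$ is attained at a unique index. This index is locally constant, hence constant, on the interval. The number of the block containing it is the first element of $S(s)$ after $j$. Thus
$$\min\big(S(s)\cap(j,\infty)\big)\text{ exists and is constant on that interval.} \tag{4.3}$$
In particular, (R2) holds in any fixed $(m,N]$ at all sufficiently late times.

Call a finite set *recurrent* if it is contained in $S(s)$ for arbitrarily large $s$. No infinite set $E$ has all its finite subsets recurrent. Otherwise we could choose $s_n\to\infty$ such that $\gamma(s_n)\rightharpoonup w$ and each $j\in E$ eventually belongs to $S(s_n)$. Then
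$$\limsup_n\|z_n\|_\infty\le2\sup_{i>M_{j-1}}|w_i|,\qquad j\in E.$$
So $\|z_n\|_\infty\to0$, which again gives (4.2).

Choose $t_n\to\infty$ such that the indicator functions of $S(t_n)$ converge pointwise to that of a set $F_0$. By the preceding paragraph, $F_0$ is finite. Choose $m$ with $F_0\subset(0,m]$. The family $\mathcal F$ of recurrent subsets of $(m,\infty)$ has no infinite increasing chain. We show that it is $m$-passable, contradicting Lemma 4.1.

Fix $N>m$. For all large $s$, the set $S(s)\cap(m,N]$ belongs to $\mathcal F$, and it is empty at $s=t_n$ for large $n$. Moreover, $N\in S(s)$ for arbitrarily large $s$, since otherwise (4.3) would put an integer greater than $N$ in $F_0$. A suitable late time interval therefore gives the required run. □

**THEOREM 4.1.** *The term $\alpha_{r,\lambda}$ is regular. It is compact along curves if and only if $\lambda\le2^{1-2/r}$. Consequently, for every completely continuous norm $q$ on $\ell_2$, the following are equivalent:*

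(a) *$\alpha_{r,\lambda}-q^2$ is admissible;*

(b) *$\alpha_{r,\lambda}-q^2$ is demi-admissible;*

(c) *$\lambda\le2^{1-2/r}$.*

*Proof.* If $z_n\rightharpoonup0$, then $z_n$ and a fixed $h$ have disjoint supports up to errors tending to zero in norm. Hence
$$\|z_n+h\|_2^2=\|z_n\|_2^2+\|h\|_2^2+o(1),\qquad\|z_n+h\|_r^2\le\|z_n\|_r^2+\|h\|_r^2+o(1).$$
It follows that $(\alpha_{r,\lambda})_0(h)\ge-\lambda\|h\|_r^2$, which proves regularity.

For the sequence in Lemma 4.2, interpolation gives
$$\|z_n\|_r^2\le\|z_n\|_\infty^{2-4/r}\|z_n\|_2^{4/r}\le2^{2/r-1}\|z_n\|_2^2+o(1).$$
Thus (1.1) holds if $\lambda\le2^{1-2/r}$.

Conversely, the polygonal curve through $e_1,e_2,\dots$ tends weakly to $0$. Its points satisfy $\|z\|_2^2\le2^{1-2/r}\|z\|_r^2$ and $\|z\|_r\ge\frac12$. If $\lambda>2^{1-2/r}$, the even function $\alpha_{r,\lambda}$ is therefore bounded away from $0$ on this curve, and (1.1) fails. The equivalences follow from Theorem 3.3. □

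**COROLLARY 4.1.** *Let $K\subset\ell_2$ be nonempty, bounded, closed and convex. A continuous mapping $F:K\to K$ has a fixed point if*
$$\langle Fx-Fy,x-y\rangle\le\max\{\|x-y\|_2^2,\ 2\|x-y\|_\infty^2\},\qquad x,y\in K.$$

*Proof.* The mapping $Tx=x-Fx$ is relaxed $\alpha_{\infty,2}$ pseudomonotone. Theorems 2.2 and 4.1 give $u\in K$ with $\langle u-Fu,v-u\rangle\ge0$ for all $v\in K$. Take $v=Fu$. □

**EXAMPLE 4.1.** Let $K$ be the unit ball of $\ell_2$ and let $1<\lambda\le2^{1-2/r}$. With $[\,\cdot\,]$ as in Example 3.1, put $b=-\alpha_{r,\lambda}+[\,\cdot\,]^2$ and
$$T_0x=x-e_1-\sum_{n\ge2}(1-n\|x-e_n\|_2)_+(e_n-e_1).$$
For every $w$ we have $\liminf_nb(w-e_n)>0$. Hence, when $x$ is near $w$ and $b(x-y)$ is small, only a fixed finite set of terms of the sum can be nonzero at $x$ or $y$. For these pairs and some $C$,
$$\langle T_0x-T_0y,x-y\rangle\ge\|x-y\|_2^2-C\|x-y\|_2[x-y]\ge-\tfrac14C^2b(x-y).$$
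By Lemma 3.1, $T=gT_0$ satisfies the hypotheses of Theorem 2.2 with $\alpha=-b$ for some continuous $g>0$. Every $e_n$ solves its variational inequality, but their weak limit $0$ does not.

**REMARK 4.1.** The solution set is weakly sequentially closed under the hypotheses on α in [3, 12, 19], and also for pseudomonotone operators in the sense of Brezis [4]. Example 4.1 therefore shows that Theorem 2.2 applies to mappings outside all of these classes.
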